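# The Information Leakage of Private Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A user wishes to minimize a privately weighted sum of $m$ convex cost functions, which take values in $[0,1]$ on a convex body in $\mathbb R^d$. She learns about them by querying a data provider, who knows the functions and observes every query. We study how much information about the weights the queries must carry. Let $\epsilon$ be the accuracy in function value, let $T=d\log(1/\epsilon)$, and let $c,C$ denote absolute constants.

1. We construct a randomized strategy that succeeds with probability $9/10$, uses $O(T)$ queries, and leaks $O(T\log(mT))$ bits. It needs no smoothness, and its number of queries has the optimal order even without privacy. On the cube, for $m\ge d\ge2$ and $\epsilon\le(2d)^{-C}$, every accurate strategy with at most $\epsilon^{-cd}$ queries leaks $\Omega(T)$ bits. In that range the leakage is therefore optimal up to the logarithmic factor.
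2. The dependence on $m$ cannot be removed. On the cube, for $d\ge 8$, $\epsilon\le 2^{-Cd}$ and $m\ge\epsilon^{-d^2}$, every accurate strategy with at most $\epsilon^{-cd}$ queries leaks $\Omega(dT)$ bits. This is $d$ times the description length of the solution, and it is tight up to a factor $\log d$.

## 1 Introduction

A decision maker who relies on someone else's data discloses something about herself each time she consults it. The Private Optimization model of Z. Xu [1] isolates this problem. A user holds weights, a provider holds convex cost functions, and the user must minimize the weighted sum through queries that the provider sees. That work treats a scalar decision and proposes the extension to $\mathbb R^d$, with accuracy measured in function value, as an open direction.

Higher dimensions bring a new difficulty. On the line, bisection reveals the binary digits of the minimizer and nothing else about the weights. In $\mathbb R^d$, the path of an optimization method responds to the slope of the objective at every point it visits. A cutting-plane method takes about $d\log(1/\epsilon)$ steps, each steered by a private $d$-dimensional vector. The search may thus say far more about the user than her final decision does.

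Is this extra disclosure necessary? Could the user reveal only about as many bits as it takes to write down her decision, and how many additional queries would that cost?

### 1.1 Preview of the Model

The user wants to solve
$$\text{minimize }\ \sum_{i=1}^m\alpha_if_i(x),\qquad\text{over }x\in X\subset\mathbb R^d.$$
For example, $x$ may be a portfolio, $f_i$ its loss in the $i$th of many scenarios simulated by the provider, and $\alpha_i$ the user's belief in that scenario. A query returns the value and a subgradient of every $f_i$. We assess a strategy by two criteria.

1. **Accuracy:** its output should be within $\epsilon$ of the optimal value, with probability at least $9/10$.
2. **Privacy:** its *leakage* should be small. This is the mutual information between the weights and the queries, for the worst cost functions and the worst prior on the weights.

### 1.2 Preview of Main Results

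Put $T=d\log(1/\epsilon)$. On the cube, $T$ is the order of both the non-private query complexity and the number of bits in a solution. Two standard approaches, rounding the weights and rounding the cutting planes, leak $O(m\log(1/\epsilon))$ and $O(dT\log(2d))$ bits. Once $m\ge d^2$, both bounds are at least quadratic in $d$.

Our main result is a strategy with $O(T)$ queries and leakage $O(T\log(mT))$. We complement it with two lower bounds. Together they give the following table, valid on the cube for $d\ge2$, $\epsilon\le(2d)^{-C}$, and any query budget between $CT$ and $\epsilon^{-\min\{m,d\}/120}$.

| Regime | Necessary leakage | Achievable leakage |
|---|---|---|
| $2\le m\le d$ | $\Omega(m\log(1/\epsilon))$ | $O(m\log(1/\epsilon))$ |
| $m\ge d$ | $\Omega(T)$ | $O(T\log(mT))$ |
| $m\ge\epsilon^{-d^2}$, $\epsilon\le2^{-Cd}$, $d\ge8$ | $\Omega(dT)$ | $O(dT\log d)$ |

With polynomially many cost functions, nearly minimal leakage therefore costs only a constant factor in queries. Hiding the minimizer itself is more expensive. On our hard instances, holding the provider's success probability to $1/L$ requires $\Omega(LT)$ queries.

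### 1.3 Related Work

The scalar results of [1] measure privacy by covering the set of minimizers consistent with the queries. The companion search model was developed in [2], and its Bayesian version in [3, 4]. J. Xu, K. Xu and Yang [5] study learner-private convex optimization in one dimension and for separable functions. In [2–5] the adversary does not see the responses. Our provider knows the cost functions completely, and these need not be separable.

The closest upper bounds that we know come from other models. Feldman, Guzmán and Vempala [6] implement the center-of-gravity method with $O(d^2\log(1/\epsilon))$ statistical queries, which here are linear measurements of $\alpha$. Rounded cutting planes go back to Tsitsiklis and Luo [7]; see [8] for recent work on communication in distributed optimization. Reductions to a small number of terms are known for linear constraints [9], and for sums of norms and generalized linear models [10]. We know of no earlier bound on the leakage that is nearly linear in $d$ and polylogarithmic in $m$ and $1/\epsilon$ for arbitrary convex cost functions. Differentially private convex minimization, as in [11], protects each individual record but limits the attainable accuracy. Our guarantee bounds the total disclosure at any accuracy.

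Our proofs use several existing ideas.

- The strategy combines the center-of-gravity method [12], exponential weights on a convex set [13], and variance reduction as in [14]. Its two kinds of steps resemble those of bundle methods.
- The first lower bound uses a theorem of Braun, Guzmán and Pokutta [15]. Its provider looks where queries accumulate, as in [3].
- The second lower bound borrows from the memory lower bounds of Marsden, Sharan, Sidford and Valiant [16]; see also [17]. There, informative queries must be linearly independent and lie near a hidden subspace, so they encode that subspace. Our construction forces $\Omega(d)$ such queries on randomized strategies of any length.

#### 1.3.1 Organization of the Paper

Section 2 presents the model and the results, followed by the proofs of the lower bounds and the upper bound. Section 3 lists open questions. Appendix A proves the auxiliary statements.

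## 2 Private Optimization in High Dimensions

Throughout, $\log$ has base 2, $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, and $0<\epsilon\le1/2$. We write $c$ and $C$ for sufficiently small and sufficiently large positive absolute constants, which we have not optimized.

### 2.1 The Private Optimization Model

The model has three components.

1. A known convex body $X\subset\mathbb R^d$.
2. Weights $\alpha$ in the simplex $\mathcal A=\{\alpha\in\mathbb R^m:\alpha\ge0,\ \sum_i\alpha_i=1\}$, where $m\ge2$.
3. An *instance* $f$, consisting of convex functions $f_i:X\to[0,1]$ and a fixed choice of a subgradient $g_i(x)$ at each $x\in X$, for $i\in[m]$.

We write
$$F=\sum_i\alpha_if_i,\qquad g=\sum_i\alpha_ig_i,\qquad F^*=\min_XF,$$
and let $x^*$ be a minimizer. The response to a query $q\in X$ is $(f_i(q),g_i(q))_{i\in[m]}$.

Unlike [1], we allow zero weights, and the functions need not be differentiable or strictly convex. We also include function values in the responses, although our main strategy does not use them.

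#### 2.1.1 User Strategy

A strategy $\phi$ of length $N$ has a random seed $Y$, independent of $\alpha$. Each query is a measurable function of $\alpha$, $Y$ and the earlier responses. So is the final estimate $\hat x\in X$. We write $Q=(q_1,\dots,q_N)$ for the queries. A strategy that finishes early repeats its last query.

#### 2.1.2 Available Information

The user knows $\alpha$ and $Y$. The provider knows $f$ and $\phi$, and observes $Q$. Our upper bounds remain valid if the provider also sees $Y$. Our lower bounds do not require her to see $Y$ or $\hat x$.

### 2.2 Private User Strategies

**Definition 1.** A strategy is *$\epsilon$-accurate* if $\mathbb P(F(\hat x)-F^*\le\epsilon)\ge9/10$ for every $\alpha$ and $f$.

**Definition 2.** The *leakage* of $\phi$ is $\Lambda(\phi)=\sup I(\alpha;Q)$, in bits, where the supremum is over all instances and all distributions of $\alpha$. We let $\Lambda^*(\epsilon,N)$ be the infimum of $\Lambda(\phi)$ over $\epsilon$-accurate strategies of length $N$.

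Our strategy has a stronger, structural property.

**Definition 3.** A *comparison* is a question of the form "is $\langle u,\alpha\rangle\ge t$?". A strategy *uses $B$ comparisons* if its queries depend on $\alpha$ only through the answers to at most $B$ comparisons. Each pair $(u,t)$ must be determined by $Y$, the responses so far, and the earlier answers.

### 2.3 Main Results

**Theorem 1.** For every convex body $X\subset\mathbb R^d$, every $m\ge2$ and every $\epsilon\in(0,1/2]$, there is an $\epsilon$-accurate strategy of length at most $CT$ that uses at most $CT\log(mT)$ comparisons. In particular, its leakage is at most $CT\log(mT)$.

**Theorem 2.** Suppose that $X=[0,1]^d$, $d\ge2$ and $\epsilon\le(2d)^{-C}$. Put $k=\min\{m-1,\lfloor d/2\rfloor\}$. For every $\epsilon$-accurate strategy of length $N$, there are an instance and a finite set of at least $\epsilon^{-k/4}$ weight vectors with the following properties. Minimizers for different vectors are at least $\epsilon^{1/4}/2$ apart, and when $\alpha$ is uniform on the set:

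1. $I(\alpha;Q)\ge\frac{k}{10}\log\frac1\epsilon-\log N-1$.
2. The provider can identify $\alpha$, and hence its minimizers, with probability at least $cT/N$.

**Theorem 3.** Suppose that $X=[0,1]^d$ and that $k$ is an integer with $4\le k\le d/2$. If
$$\epsilon\le(2^kd)^{-C},\qquad m\ge\epsilon^{-k^2},\qquad N\le\epsilon^{-k/40},$$
then every $\epsilon$-accurate strategy of length $N$ has leakage at least $kT/256$.

These theorems and Proposition 2 below give the table of Section 1.2. For its last row, take $k=\lfloor d/2\rfloor$ in Theorem 3.

**Corollary 1.** Suppose that $X=[0,1]^d$, $d\ge2$, $\epsilon\le(2d)^{-C}$ and $CT\le N\le\epsilon^{-\min\{m,d\}/120}$.

1. If $m\le d$, then $c\,m\log(1/\epsilon)\le\Lambda^*(\epsilon,N)\le Cm\log(1/\epsilon)$.
2. If $m\ge d$, then $cT\le\Lambda^*(\epsilon,N)\le CT\log(mT)$.
3. If $d\ge8$, $\epsilon\le2^{-Cd}$ and $m\ge\epsilon^{-d^2}$, then $c\,dT\le\Lambda^*(\epsilon,N)\le CdT\log d$.

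### 2.4 Interpretations and Considerations

#### 2.4.1 What Few Comparisons Guarantee

**Proposition 1.** Fix an instance and a strategy that uses $B$ comparisons.

1. Under every prior, $I(\alpha;Q,Y)\le B$.
2. Under every prior, observing $(Q,Y)$ multiplies the best probability of guessing any given function of $\alpha$ by at most $2^B$.
3. For every $\alpha$ and every seed, there is an affine subspace through $\alpha$, of codimension at most $B$, whose points in $\mathcal A$ all produce the same queries.

*Proof.* Given $f$ and $Y$, the answers determine the queries, by induction on the steps. So $Q$ takes at most $2^B$ values for each seed. Since $Y$ is independent of $\alpha$, the first two statements follow. For the third, hold fixed the at most $B$ linear forms that were tested. ∎

The third statement is a worst-case guarantee in the spirit of the information sets of [1]. The first implies that if $\alpha$ is a function of $m$ independent attributes, the queries carry at most $B/m$ bits about the average attribute. Particular weights may nevertheless be exposed.

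#### 2.4.2 Two Simple Strategies

**Strategy 1: Rounded Weights.** The user rounds $\alpha$ and runs the center-of-gravity method on the rounded objective.

**Strategy 2: Rounded Cuts.** The user runs that method on $F$, but rounds the direction of each cut.

**Proposition 2.** For every convex body $X$, both strategies can be made $\epsilon$-accurate with $O(T)$ queries. Their leakages are at most $m\log(9/\epsilon)$ and $CdT\log(2d)$, respectively.

The standard proof is in Appendix A.5.

#### 2.4.3 Consequences of the Lower Bounds

When $k=\lfloor d/2\rfloor$, the prior in the proof of Theorem 3 is supported on vertices of $\mathcal A$. The theorem therefore applies to ordinary minimization of a single convex function on the cube. For $d\ge8$ and $\epsilon\le2^{-Cd}$, the queries of any accurate first-order method of length at most $\epsilon^{-d/120}$ carry $\Omega(d^2\log(1/\epsilon))$ bits about a suitable random objective.

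Next, take $k\ge\log d$, $\epsilon=(2^kd)^{-C}$ and $m=\lceil\epsilon^{-k^2}\rceil$. Then $\log m=O(k^3)$. So the factor $\log(mT)$ in Theorem 1 cannot in general be replaced by $o((\log m)^{1/3})$.

Finally, the order $T/N$ in Theorem 2 is attained by replication. Suppose that $\alpha$ is uniform on a known set of at least $L$ vectors. The user can choose a uniformly random $L$-subset containing $\alpha$ and solve all $L$ problems in a fixed order. With $O(LT)$ queries, this holds the probability of identifying $\alpha$ to $1/L$.

### 2.5 Preliminaries

#### 2.5.1 Notation and Terminology

Let $K$ be a convex body, and let $p$ be a log-concave probability density on $K$ with mean $x$. We use two norms on vectors $v$:
$$w_K(v)=\max_{y,y'\in K}\langle v,y-y'\rangle,\qquad \|v\|_p=\mathbb E_{y\sim p}|\langle v,y-x\rangle|.$$
The relative entropy $D(\cdot\|\cdot)$ is measured in nats. We rely on two published results.

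**Fact 1** (Borell's lemma; see [18, Section 2.4]). There is an absolute constant $b\ge1$ such that $\mathbb E_p\exp(|\langle v,y-x\rangle|/b)\le2$ whenever $\|v\|_p\le1$.

**Fact 2** ([15, Theorem IV.2]). There are absolute constants $c_0,\delta_0>0$ with the following property. For every $n\ge1$ and $\delta\le\delta_0$, there is a finite family of convex functions $[0,1]^n\to[0,1]$ with a value-and-subgradient oracle. Any algorithm making at most $c_0n\log(1/\delta)$ queries finds a $\delta$-minimizer of a uniformly random member with probability at most $1/2$.

The functions in [15] are Lipschitz in the maximum norm. To place their values in $[0,1]$, rescale them and shift the value at the center to $1/2$. Simulating this shift costs one query.

#### 2.5.2 Useful Properties

The following lemmas are proved in Appendix A. The first turns a short list of suspects into a lower bound on leakage.

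**Lemma 1.** Let $V$ be uniform on a set of size $M$. Suppose that an observation $O$ determines a list of at most $l\ge1$ elements that contains $V$ with probability at least $\gamma$. Then $I(V;O)\ge\gamma\log(M/l)-1$.

The next two describe how a log-concave density responds to reweighting, and where a set of low relative entropy can lie.

**Lemma 2.** Let $\zeta=\langle v,y-x\rangle$ and $0\le\lambda\le1/b$.

1. If $\|v\|_p\le1$, then $\ln\mathbb E_pe^{-\lambda\zeta}\le\lambda^2b^2$.
2. If $\|v\|_p=1$, then $\ln\mathbb E_pe^{-\lambda\zeta_+}\le-\lambda/2+\lambda^2b^2$.

**Lemma 3.** Let $\mu$ be uniform on a convex body $G$, with $D(\mu\|p)\le H$. Then $G\subseteq K$, and for all $y\in G$ and all $v$,
$$|\langle v,y-x\rangle|\le4(d+1)b(H+1)\|v\|_p.$$

The last lemma approximates a private vector by comparisons.

**Lemma 4.** Suppose that a norm $w$, vectors $a_0,a_1,\dots,a_m\in\mathbb R^d$ and numbers $R\ge r>0$ are known, and that $w(\sum_{i=1}^m\alpha_ia_i-a_0)\le R$. Then $d\lceil\log(2dR/r)\rceil$ comparisons determine a vector $\hat a$ with $w(\sum_{i=1}^m\alpha_ia_i-\hat a)\le r$.

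### 2.6 Proofs of Theorems 2 and 3: Lower Bounds

#### 2.6.1 Lower Bound of Order $\min\{m,d\}\log(1/\epsilon)$

We plant an independent hard problem at each point of a grid. The weights select one of them, and the user has to spend many queries there.

Write $x=(y,z)\in[0,1]^k\times[0,1]^{d-k}$. Put
$$\delta=\epsilon^{1/4},\qquad\lambda=\delta^2/16,\qquad\mathcal V=\delta\mathbb Z^k\cap[0,1]^k,$$
so that $|\mathcal V|\ge\epsilon^{-k/4}$. For each $v\in\mathcal V$, draw $\psi_v$ independently from the family of Fact 2, with $n=d-k$. Using the Euclidean norm, define the convex function
$$\Psi(y,z)=\max\Big\{\|y\|^2,\ \max_{v\in\mathcal V}\big[2\langle v,y\rangle-\|v\|^2+\lambda\psi_v(z)\big]\Big\}.$$

The term indexed by $v$ equals $\|y\|^2-\|y-v\|^2+\lambda\psi_v(z)$. Hence $0\le\Psi\le k+1$, and this term can be maximal only in the *cell* $\{\|y-v\|<\delta/2\}$. The cells are disjoint. We return the subgradient of a maximal term, preferring $\|y\|^2$ in a tie. A query outside cell $v$ can then be answered without $\psi_v$, and a query inside it needs one call to the oracle for $\psi_v$.

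The cost functions are $\Psi/(k+1)$ and $1-y_1,\dots,1-y_k$. Any remaining ones are zero. Let $\alpha^v$ be proportional to $(k+1,2v_1,\dots,2v_k,0,\dots,0)$. These vectors are distinct, and the normalizing sum is at most $3k+1\le2d$. After multiplication by that sum, the objective differs by a constant from
$$\Psi_v(y,z)=\Psi(y,z)-2\langle v,y\rangle+\|v\|^2\ \ge\ \max\{\|y-v\|^2,\ \lambda\psi_v(z)\}.$$
Equality holds at $y=v$, so $\min\Psi_v=\lambda\min\psi_v\le\lambda$. This has two consequences.

- Every minimizer has $\|y-v\|\le\delta/4$, which gives the claimed separation.
- Every $\epsilon$-minimizer has $\psi_v(z)-\min\psi_v\le2d\epsilon/\lambda=32d\sqrt\epsilon<\delta$.

Put $t_0=c_0(d-k)\log(1/\delta)\ge c_0T/8$. Call a cell *heavy* if it receives more than $t_0$ queries. Fix $v$, run the strategy with weights $\alpha^v$, and abort when cell $v$ is about to become heavy. This is an algorithm for minimizing $\psi_v$ with at most $t_0$ queries, so it succeeds with probability at most $1/2$. In the unaborted run, cell $v$ is therefore heavy with probability at least $9/10-1/2=2/5$.

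By averaging, we can fix the functions $\psi_v$ so that this probability is at least $2/5$ when $v$ is uniform on $\mathcal V$. There are at most $\min\{N,N/t_0\}$ heavy cells, and the provider can list them. Lemma 1 gives
$$I(\alpha;Q)\ge\frac25\Big(\frac k4\log\frac1\epsilon-\log N\Big)-1.$$
Choosing a heavy cell uniformly identifies $v$ with probability at least $2t_0/(5N)$. This proves Theorem 2. ∎

#### 2.6.2 Lower Bound of Order $kd\log(1/\epsilon)$

We now force the user to move in many independent directions while staying near a hidden subspace. Her queries then identify the subspace.

**The instance.** Put $\xi=\sqrt\epsilon$, $\tau=1/200$ and $\theta=\tau^2$. For $\Gamma\in[0,1/k]^{k\times k}$, $s\in[0,1]^k$ and $0\le t\le k$, define on $[0,1]^k\times[0,1]^k$
$$\psi^{(t)}(y,z)=\max\Big\{\|y-\Gamma z\|_\infty,\ \max_{1\le j\le t}\xi\theta^j|z_j-s_j|\Big\},\qquad\psi=\psi^{(k)}.$$
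The inner maximum is omitted when $t=0$. These functions are convex, take values in $[0,1]$, and vanish at $(\Gamma s,s)$. The subgradient is the slope of the first maximal affine piece in a fixed order.

Choose $n=\lfloor d/(2k)\rfloor\ge d/(4k)$ disjoint blocks of $2k$ coordinates. On each block place $m_0=\lfloor\epsilon^{-k^2/8}\rfloor$ independent copies of $\psi$, with $\Gamma$ and $s$ independent and uniform. We have $nm_0\le m$, and the remaining cost functions are zero.

The prior selects one function uniformly in each block, independently across blocks, and gives each selected function weight $1/n$. Then $F^*=0$.

Fix a block. Let $V\in[m_0]$ be its selected index and $\psi$ the corresponding function. If $\hat x$ is an $\epsilon$-minimizer, then
$$\psi(\hat x)\le d\epsilon\le\xi\theta^{k+1}.\tag{2.1}$$
From here on, points are restricted to this block.

Put $r=\lceil k/2\rceil$. A *frame* consists of $r$ pairs $(E_t,D_t)\in[-1,1]^k\times[-1,1]^k$ such that the matrix with rows $D_t$ has an $r\times r$ minor of absolute value at least $40^{-r}$. A matrix $\Gamma$ *fits* the frame if $\|E_t-\Gamma D_t\|_\infty\le2\xi$ for all $t$.

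**Claim 1.** With probability at least $1/2$, the selected matrix fits a frame whose $r$ members are differences of queries.

*Proof.* Say that a point has *level $t$* if $\psi^{(t)}\le\xi\theta^{t+1}$ there. Such a point also has every lower level, and it satisfies
$$\|y-\Gamma z\|_\infty\le\xi,\qquad|z_j-s_j|\le\theta^{t+1-j}\quad(j\le t).\tag{2.2}$$
Let $P_t=(y^t,z^t)$ be the first point of level $t$ in the sequence $q_1,\dots,q_N,\hat x$, if there is one. When (2.1) holds, $P_0,\dots,P_k$ all exist.

Condition on the seed, the selected indices, and all data of the instance except this function's vector $s$. At a point that does not have level $t$, the pieces with $j>t$ are strictly below $\psi^{(t)}$. So $\psi$ and $\psi^{(t)}$ give the same response there. The runs on these two functions therefore agree up to and including the choice of $P_t$. In particular, the existence and the value of $P_t$ depend only on $s_1,\dots,s_t$.

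Call $t\in[k]$ *bad* if $P_{t-1}$ exists and $|z^{t-1}_t-s_t|<1/20$, and *good* otherwise. Each index is bad with probability at most $1/10$. By Markov's inequality, more than $k/4$ indices are bad with probability at most $2/5$. Thus, with probability at least $1/2$, (2.1) holds and at least $3k/4$ indices are good. Assume this event.

For good $t$, (2.2) shows that $P_{t-1}$ strictly precedes $P_t$ in the sequence. Hence only the largest good index can have $P_t$ in the last position, that of $\hat x$. Since $3k/4-1\ge k/2$, there is a set $\mathcal G$ of $r$ good indices for which $P_{t-1}$ and $P_t$ are both queries.

For $t\in\mathcal G$, put $(E_t,D_t)=P_t-P_{t-1}$. By (2.2), $\|E_t-\Gamma D_t\|_\infty\le2\xi$, and
$$|D_{tj}|\le2\theta^{t-j}\ \ (j<t),\qquad|D_{tt}|\ge\tfrac1{20}-\theta,\qquad|D_{tj}|\le1\ \ (j>t).$$
Multiply entry $(t,j)$ of $(D_{tj})_{t,j\in\mathcal G}$ by $\tau^{j-t}$. This is a similarity transformation. In each row of the result, the off-diagonal entries have absolute sum at most $3\tau/(1-\tau)$. By Gershgorin's theorem, every eigenvalue has modulus at least
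$$\frac1{20}-\theta-\frac3{199}\ge\frac1{40}.$$
The determinant is therefore at least $40^{-r}$ in absolute value. ∎

**Claim 2.** Let $l=\lceil2k^2\log(1/\epsilon)\rceil+3$. With probability at least $3/4$, every frame is fitted by fewer than $l$ of the block's $m_0$ matrices.

*Proof.* Partition $[-1,1]^{2rk}$ into at most $(3/\xi)^{2rk}\le\epsilon^{-2k^2}$ boxes of side at most $\xi$. Choose a representative frame in each box that contains a frame. The rows of $\Gamma$ have absolute sum at most 1. So a matrix that fits a frame also fits its representative, with tolerance $4\xi$ in place of $2\xi$.

Fix a representative and a row of a random $\Gamma$. Condition on the entries outside the columns of the large minor. The other $r$ entries have density $k^r$. A linear map with determinant at least $40^{-r}$ in absolute value must send them into a cube of side $8\xi$. This has probability at most $(320k\xi)^r$.

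The $k$ rows are independent, so a matrix passes this test with probability at most
$$(320k\xi)^{rk}\le\epsilon^{k^2/8}\le1/m_0.$$
The probability that at least $l$ of the $m_0$ matrices pass is at most $1/l!\le2^{1-l}$. A union bound over the representatives proves the claim. ∎

**Completing the proof.** The provider lists every index whose matrix fits a frame made of differences of queries. If the list has more than $lN^{2r}$ entries, she discards it. By the two claims, the resulting list contains $V$ with probability at least $1/4$.

The index $V$ is independent of $f$, and $2r\le5k/4$. With $U=k^2\log(1/\epsilon)$, Lemma 1 gives
$$I(V;Q\mid f)\ge\frac14\Big(\frac U8-1-\frac U{32}-\log(2U+4)\Big)-1\ge\frac U{64},$$
where the last step holds because $C$ is large.

The indices of different blocks are independent given $f$. Hence $I(\alpha;Q\mid f)$ is at least the sum of these bounds, which is $nU/64\ge kT/256$. Some fixed instance attains this average. This proves Theorem 3. ∎

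### 2.7 Proof of Theorem 1: Upper Bound

**Overview of the Strategy.** A gradient takes at least about $d$ bits to describe, while an index $i$ takes $\log m$. We want to steer each step by one index. The obstacle is that a single $g_i$ does not give a valid cut for $F$. A sampled $g_i$ is also too noisy, because large gradients can nearly cancel.

We therefore subtract from each $f_i$ an average of its earlier tangent planes. The remainders are nonnegative convex functions, and their weighted sum is small near $x^*$. Two situations can arise.

- If the gradients of the remainders are small, one sampled index estimates $g$ with little noise.
- If they are large, a sampled remainder is large on a substantial part of the search region but typically small near $x^*$. It can then be used as a cut.

The strategy maintains a log-concave density, which it tilts in the first situation and cuts softly in the second. We call it the *Anchored Centroid Search* (ACS) strategy.

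#### 2.7.1 Additional Concepts and Notation

Let $\eta=1/\lceil12000b^2\rceil$, and let $J$ be the least positive integer with $(J/\eta)2^{-J}\le\epsilon$. Put
$$n=\frac d{\eta^2},\qquad M=\frac J\eta,\qquad H=\eta nM,\qquad\epsilon_0=\eta2^{-J},\qquad\rho=4(d+1)b(H+1).$$
Then $J$ and $M$ are $O(\log(1/\epsilon))$, $nM=O(T)$, and $\rho=O(dT)$.

The strategy runs at most $M$ *epochs* of $n$ steps each. Its state consists of:

1. a convex body $K$ and a positive log-concave density $p$ on it, initially $X$ and the uniform density;
2. *anchors* $a_i\in\mathbb R^d$ and numbers $\beta_i$ for $i\in[m]$, initially $a_i=0$ and $\beta_i=2$;
3. a vector $\hat a$, initially $0$;
4. a scale $\Delta$, initially $1$, and a candidate $\bar x$, initially the centroid of $X$.

The state will be determined by the seed, the responses and the comparisons. The following two quantities depend directly on $\alpha$ and are not part of the state:
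$$a=\sum_i\alpha_ia_i,\qquad R(y)=\sum_i\alpha_i\big(\beta_i-\langle a_i,y\rangle\big).$$
The vector $\hat a$ stands in for $a$. We maintain
$$w_K(a-\hat a)\le\eta\Delta.\tag{2.3}$$

#### 2.7.2 The Anchored Centroid Search Strategy

A step consists of Parts 1 and 2. Part 3 is executed after each epoch.

**Part 1: Query the centroid.** Query the mean $x$ of $p$. Put
$$h_i=g_i(x)-a_i,\qquad S=\sum_i\alpha_i\|h_i\|_p.$$

**Part 2: Reweight the density.** Choose a convex function $\ell$ as follows.

*Case 1: $S>\Delta$.* Draw $i$ with probability $\alpha_i\|h_i\|_p/S$, and set
$$\ell(y)=\frac\eta8\,\frac{\langle h_i,y-x\rangle_+}{\|h_i\|_p}.$$

*Case 2: $S\le\Delta<\|\hat a\|_p$.* Let $\sigma=-1$ if $R(x)\ge0$, and $\sigma=1$ otherwise. Set
$$\ell(y)=\frac\eta8\,\frac{\langle\sigma\hat a,y-x\rangle_+}{\|\hat a\|_p}.$$

*Case 3: $S\le\Delta$ and $\|\hat a\|_p\le\Delta$.* Let $v=h_i/\|h_i\|_p$ with probability $\alpha_i\|h_i\|_p/\Delta$ for each $i$, and let $v=0$ with the remaining probability. Set
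$$\ell(y)=\eta\,\langle\hat a/\Delta+v,\ y-x\rangle.$$

We call Cases 1 and 2 *cutting steps*, and Case 3 a *gradient step*. In every case, replace $K$ by
$$K'=\{y\in K:\ |\langle u,y-x\rangle|\le\rho\|u\|_p\text{ for all }u\in\mathbb R^d\},\tag{2.4}$$
and replace $p$ by the density on $K'$ proportional to $pe^{-\ell}$. The set $K'$ contains a neighborhood of $x$, so it is again a convex body. The new density is log-concave.

**Part 3: Update the scale and the anchors.** Let $\mathcal S$ be the multiset of points queried in the gradient steps of this epoch.

If $|\mathcal S|<n/2$, the epoch *fails*, and we double $\Delta$.

Otherwise it *succeeds*. We halve $\Delta$ and, with averages taken over $x\in\mathcal S$, set
$$\bar x=\operatorname{avg}x,\qquad a_i=\operatorname{avg}g_i(x),\qquad\beta_i=\epsilon_0+\operatorname{avg}\langle g_i(x),x\rangle.$$
We then use Lemma 4 to find a new $\hat a$ satisfying (2.3), as detailed below.

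**Part 4: Produce an estimate.** Stop when $\Delta=2^{-J}$ or when $M$ epochs have been completed. Output $\hat x=\bar x$.

#### 2.7.3 Completing the Proof of the Upper Bound

The strategy makes at most $nM=O(T)$ queries. It remains to count the comparisons and to prove accuracy.

**Privacy Constraint.** The tests $S\le\Delta$ and $R(x)\ge0$ are comparisons. To draw an index, take a fresh uniform $U\in[0,1)$ from the seed. Find the least $i$ for which $\sum_{j\le i}\alpha_j\|h_j\|_p$ exceeds $US$ in Case 1, or $U\Delta$ in Case 3. If there is no such $i$ in Case 3, take $v=0$. Each test is linear in $\alpha$, so bisection over $i$ needs $\lceil\log(m+1)\rceil$ comparisons.

Inequality (2.3) holds initially. It is preserved when $K$ shrinks or $\Delta$ doubles. Consider a successful epoch with scale $\Delta$, and let $a'$ be the new value of $a$.

At each gradient step of this epoch, $\|g(x)-a\|_p\le S\le\Delta$. By (2.4), $w_K(g(x)-a)\le2\rho\Delta$ for all later bodies $K$. Since $a'=\operatorname{avg}g(x)$,
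$$w_K(a'-\hat a)\le2\rho\Delta+\eta\Delta\le3\rho\Delta.$$
Lemma 4 reduces this error to $\eta\Delta/2$ with $d\lceil\log(12d\rho/\eta)\rceil$ comparisons. On every run, the total number of comparisons is therefore at most
$$nM\big(2+\lceil\log(m+1)\rceil\big)+Md\,\lceil\log(12d\rho/\eta)\rceil=O(T\log(mT)).$$
Proposition 1 gives the same bound on the leakage.

**Accuracy Constraint.** Fix $\alpha$ and $f$. Let $G=x^*+\epsilon_0(X-x^*)$, let $\mu$ be uniform on $G$, and let $z$ be its centroid. By convexity, $F\le F^*+\epsilon_0$ on $G$.

The first claim shows that $R$ controls both the error of the candidate and the effect of a cut on $G$.

**Claim 3.** At all times, for every $x\in X$ and $y\in G$,
$$F(\bar x)-F^*+\sum_i\alpha_i\langle g_i(x)-a_i,\ y-x\rangle_+\ \le\ R(y).\tag{2.5}$$
In particular, $R\ge0$ on $G$.

*Proof.* Before the first successful epoch, let $\underline f_i=0$. Afterwards, let
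$$\underline f_i(y)=\operatorname{avg}\big[f_i(x')+\langle g_i(x'),y-x'\rangle\big],$$
where $x'$ ranges over the multiset $\mathcal S$ of the latest successful epoch.

In both cases $\underline f_i$ is affine with slope $a_i$, and $\underline f_i\le f_i$. So $f_i-\underline f_i$ is nonnegative and convex, with subgradient $g_i(x)-a_i$ at $x$. It follows that
$$\langle g_i(x)-a_i,y-x\rangle_+\le f_i(y)-\underline f_i(y).$$

Before the first success, the left side of (2.5) is thus at most $F(\bar x)-F^*+F(y)\le1+\epsilon_0\le2=R(y)$. Afterwards, the definition of $R$ and Jensen's inequality give
$$\sum_i\alpha_i\big(f_i(y)-\underline f_i(y)\big)=F(y)-\epsilon_0-\operatorname{avg}F(x')+R(y)\le F^*-F(\bar x)+R(y).\qquad∎$$

Define
$$r(x)=\langle g(x),x-z\rangle+\epsilon_0.$$
We have $r(x)\ge F(x)-F(z)+\epsilon_0\ge0$. After a successful epoch, $R(z)=\operatorname{avg}r(x)$.

When $j$ steps of the current epoch have been completed, and $\mathcal S$ contains its gradient steps so far, define the potential
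$$Z=D(\mu\|p)+\frac\eta8(2n-j)\frac{R(z)}\Delta+\frac\eta\Delta\sum_{x\in\mathcal S}r(x).\tag{2.6}$$
All three terms are nonnegative. After Part 3, we reset $j=0$ and $\mathcal S=\emptyset$.

**Claim 4.** Part 3 does not increase $Z$.

*Proof.* Before Part 3, the last two terms of (2.6) are $\eta nR(z)/(8\Delta)$ and $(\eta/\Delta)\sum_{\mathcal S}r(x)$. They are replaced by $\eta nR'(z)/(4\Delta')$, where primes denote the new values.

If the epoch fails, then $R'=R$ and $\Delta'=2\Delta$. The new term equals the first of the old ones.

If it succeeds, then $\Delta'=\Delta/2$ and $R'(z)\le(2/n)\sum_{\mathcal S}r(x)$. The new term is at most the second of the old ones. ∎

**Claim 5.** Suppose that $Z\le H$ before a step. Given the past, the expected change in $Z$ during the step is at most
$$6b^2\eta^2-\frac\eta{16}\,\mathbf 1\{\text{the step is a cutting step}\}.$$

*Proof.* Since $D(\mu\|p)\le H$, Lemma 3 gives $G\subseteq K'$. The change in relative entropy is therefore
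$$\mathbb E_\mu\ell+\ln\mathbb E_p\big[e^{-\ell}\mathbf 1_{K'}\big]\ \le\ \mathbb E_\mu\ell+\ln\mathbb E_pe^{-\ell}.\tag{2.7}$$
In every case, the second term of (2.6) decreases by $\eta R(z)/(8\Delta)\ge0$.

*Case 1.* Recall that $R$ is affine and $S>\Delta$. Averaging over the drawn index and applying (2.5),
$$\mathbb E\,\mathbb E_\mu\ell=\frac\eta{8S}\,\mathbb E_\mu\sum_i\alpha_i\langle h_i,y-x\rangle_+\le\frac{\eta R(z)}{8\Delta}.$$
This is offset by the decrease in the second term. Lemma 2(2) gives $\ln\mathbb E_pe^{-\ell}\le-\eta/16+b^2\eta^2/64$, and the claimed bound follows.

*Case 2.* For $y\in G$, we have $\langle\sigma a,y-x\rangle=\sigma(R(x)-R(y))$. The choice of $\sigma$ makes $\sigma R(x)\le0$, and $R(y)\ge0$. Hence this quantity is at most $R(y)$. Since $x,y\in K$, (2.3) gives
$$\langle\sigma\hat a,y-x\rangle_+\le R(y)+\eta\Delta.$$
As $\|\hat a\|_p>\Delta$, we obtain $\mathbb E_\mu\ell\le\eta R(z)/(8\Delta)+\eta^2/8$. We conclude as in Case 1.

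*Case 3.* Here $\mathbb Ev=(g(x)-a)/\Delta$. We have $\epsilon_0\le\eta\Delta$ while the strategy is running. Together with (2.3), this gives
$$\mathbb E\,\mathbb E_\mu\ell=\frac\eta\Delta\langle g(x)+\hat a-a,\ z-x\rangle\le-\frac{\eta\,r(x)}\Delta+2\eta^2.$$
The term $-\eta r(x)/\Delta$ cancels the increase in the third term of (2.6). Since $\|\hat a/\Delta+v\|_p\le2$, Lemma 2(1) gives $\ln\mathbb E_pe^{-\ell}\le4b^2\eta^2$. The expected change is thus at most $6b^2\eta^2$. ∎

We now combine the claims. Let $Z_t$ be the potential after $t$ steps in total, with Part 3 performed if it is due. Let $\nu_t$ be the number of cutting steps so far, and put
$$W_t=Z_t+\frac\eta{16}\nu_t+6b^2\eta^2(nM-t).$$
Stop this process when it first reaches $H/128$ or when the strategy halts. By Claims 4 and 5, the stopped process is a nonnegative supermartingale.

Since $H=dJ/\eta^2$, the initial potential satisfies
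$$Z_0=d\ln\frac1{\epsilon_0}+\frac{\eta n}2\le\frac{3dJ}\eta=3\eta H.$$
Thus $W_0\le9b^2\eta H$. By optional stopping and Markov's inequality, $W$ reaches $H/128$ with probability at most $1152b^2\eta<1/10$.

Suppose that it does not. Then there are fewer than $nM/8$ cutting steps. A failed epoch contains more than $n/2$ of them, so fewer than $M/4$ epochs fail. A run of all $M$ epochs would therefore end with $\Delta\le2^{-M/2}\le2^{-J}$. Since $\Delta$ changes by a factor of two at a time, the strategy halts with $\Delta=2^{-J}$.

At that moment, (2.6) gives $\eta nR(z)/(4\Delta)\le H/128$, and so $R(z)\le M\Delta$. By Claim 3,
$$F(\hat x)-F^*\le R(z)\le M2^{-J}\le\epsilon.$$
The ACS strategy is therefore $\epsilon$-accurate, and Theorem 1 is proved. ∎

## 3 Conclusions and Future Work

The number of cost functions governs how much a high-dimensional search must disclose. With polynomially many of them, the user can keep the optimal order of queries and leak only a logarithmic factor more than the description length of a solution. With sufficiently many cost functions and exponentially small $\epsilon$, she must leak $d$ times that length unless she makes $\epsilon^{-\Omega(d)}$ queries.

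We have not determined the exact dependence on $m$. Theorem 1 pays a factor $\log(mT)$, whereas Theorem 3 shows only that a factor of order $(\log m)^{1/3}$ is sometimes necessary. We also do not know whether leakage quadratic in $d$ can be forced when $\epsilon$ is only polynomially small.

The ACS strategy is randomized, and it uses exact moments of log-concave densities. A deterministic strategy with comparable leakage would be of interest, as would a polynomial-time implementation based on sampling.

## Appendix A: Additional Proofs for Section 2

### A.1 Proof of Lemma 1

We may assume that $l\le M$. Let $\gamma'\ge\gamma$ be the probability that the list contains $V$. Conditioning on the indicator of this event shows that the entropy of $V$ given $O$ is at most $1+\gamma'\log l+(1-\gamma')\log M$. Subtract this from $\log M$. ∎

### A.2 Proof of Lemma 2

Let $\chi$ be either $\zeta$ or $\zeta_+$. Since $|\chi|\le|\zeta|$ and $\lambda b\le1$, Fact 1 gives
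$$\mathbb Ee^{-\lambda\chi}\le1-\lambda\mathbb E\chi+\lambda^2b^2\sum_{j\ge2}\frac{\mathbb E(|\zeta|/b)^j}{j!}\le1-\lambda\mathbb E\chi+\lambda^2b^2.$$
Now use $\mathbb E\zeta=0$, $\mathbb E\zeta_+=\|v\|_p/2$ and $\ln(1+t)\le t$. ∎

### A.3 Proof of Lemma 3

Finite relative entropy implies that almost every point of $G$ lies in the closed set $K$. Hence $G\subseteq K$.

Normalize $\|v\|_p=1$, and put $A(y)=\langle v,y-x\rangle$. The entropy inequality $\mathbb E_\mu h\le D(\mu\|p)+\ln\mathbb E_pe^h$ and Fact 1 give $\mathbb E_\mu|A|\le b(H+1)$.

Fix $y\in G$, let $s=1/(d+1)$, and draw $y'\sim\mu$. The point $y''=(1-s)y'+sy$ is uniform on a subset of $G$ of relative volume $(1-s)^d\ge1/e$. So $\mathbb E|A(y'')|\le e\,\mathbb E_\mu|A|$. Since $sA(y)=A(y'')-(1-s)A(y')$,
$$|A(y)|\le(d+1)(e+1)\,\mathbb E_\mu|A|\le4(d+1)b(H+1).\qquad∎$$

### A.4 Proof of Lemma 4

John's theorem gives linear coordinates, determined by $w$, in which $\|v\|_2\le w(v)\le\sqrt d\,\|v\|_2$. Each coordinate of $\sum_i\alpha_ia_i-a_0$ is a known affine function of $\alpha$, and its value lies in $[-R,R]$. Bisection locates it within $r/d$ using $\lceil\log(2dR/r)\rceil$ comparisons. The error vector has Euclidean norm at most $r/\sqrt d$, and hence $w$-norm at most $r$. ∎

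### A.5 Proof of Proposition 2

*Strategy 2.* Put $\gamma=1/(64(d+1)b)$, and start from $K=X$. Query the centroid $x$ of $K$, and stop if $g(x)=0$. Otherwise, let $v=g(x)/w_K(g(x))$. Round $v$ to a point $\hat v$ of a fixed $\gamma$-net of the unit ball of $w_K$, of size at most $(3/\gamma)^d$. Remove from $K$ the points with $\langle\hat v,y-x\rangle>\gamma$.

Every removed point has $\langle v,y-x\rangle>0$, and therefore $F(y)>F(x)$. Conversely, every point with $\langle v,y-x\rangle>2\gamma$ is removed.

Let $p$ be uniform on $K$. Lemma 3 with $\mu=p$ gives $1=w_K(v)\le8(d+1)b\|v\|_p$, so $2\gamma\le\|v\|_p/4$. The variable $\zeta=\langle v,y-x\rangle/\|v\|_p$ has $\mathbb E\zeta_+=1/2$ and, by Fact 1, $\mathbb E\zeta^2\le2b^2$. The Paley–Zygmund inequality gives $\mathbb P(\zeta>1/4)\ge1/(32b^2)$. Each step thus removes a constant fraction of the volume.

After $O(T)$ steps, some point of $x^*+\epsilon(X-x^*)$ has been removed. The query with the smallest value of $F$ is then an $\epsilon$-minimizer. For a fixed instance, each step has at most $(3/\gamma)^d+1$ outcomes. So the leakage is $O(dT\log(2d))$.

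*Strategy 1.* The simplex has an $(\epsilon/4)$-net in the $\ell_1$ norm with at most $(9/\epsilon)^m$ points. Replacing $\alpha$ by its nearest net point changes $F$ by at most $\epsilon/4$ everywhere. Run the preceding method on the rounded weights with accuracy $\epsilon/2$. The output is an $\epsilon$-minimizer of $F$, and the queries depend on $\alpha$ only through the net point. ∎
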